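# Optimal μ-Distributions for the Hypervolume Indicator on Lines and Monotone Curves: Uniqueness and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of μ points on a Pareto front with the largest possible hypervolume is called an *optimal μ-distribution*. For linear bi-objective fronts, Brockhoff determined this set for every meaningful reference point and showed that it is unique. We extend his theorem to line segments in any number of objectives: for every μ and every meaningful reference point, the optimum is unique and is generated by an explicit recurrence from one scalar, which can be found by bisection. The same holds for curved fronts that satisfy two log-concavity conditions. For the bi-objective fronts $x^p+y^q=1$ and $\mu\ge2$, we reduce the problem to at most four candidates and show that, under minimization, uniqueness holds for all meaningful reference points if and only if $p,q\le1$. Finally, on every $C^3$ Pareto curve whose objectives have nonvanishing derivatives, the optimum is unique for all meaningful reference points once μ exceeds a bound that depends only on the curve. This fails if $C^3$ is replaced by $C^{2,\theta}$ for any $\theta<1$.

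**Keywords:** multiobjective optimization, hypervolume indicator, optimal μ-distributions, uniqueness, theory

## 1 Introduction

The hypervolume indicator [13] is used both to select solutions within evolutionary multiobjective algorithms and to assess their output. With a population of size μ, such an algorithm aims at an optimal μ-distribution [1]. To decide whether it has reached this goal, one has to know where the optimal points lie, whether there is more than one optimal set, and whether other sets also satisfy the first-order optimality conditions.

For two objectives and a linear front, Brockhoff [5, Theorem 3] proved that the optimum is unique and gave its location for every $\mu\ge2$ and every meaningful reference point. He left other front shapes as future work. Equal spacing, on which his formula rests, is lost on curved fronts and already on line segments in three objectives [11].

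This paper extends the theorem to more objectives and to curved one-dimensional fronts, while still covering every meaningful reference point. We treat all μ for line segments and other log-concave fronts, all $\mu\ge2$ for the fronts $x^p+y^q=1$, and all sufficiently large μ for $C^3$ curves whose objectives have nonvanishing derivatives. We also show where uniqueness ends.

Sections 2 and 3 set up the problem, and Sec. 4 relates our results to earlier work. The log-concave case is solved in Sec. 5 and applied in Sec. 6 and 7. Section 8 deals with general smooth curves.

## 2 Preliminaries

We minimize $m\ge2$ objectives. The hypervolume of a finite set $S\subset\mathbb R^m$ with reference point $r$ is the Lebesgue measure of $\{z : s\le z\le r\text{ for some }s\in S\}$, where vectors are compared coordinatewise.

Throughout, the front is a *monotone curve*. By this we mean a $C^1$ map $\gamma$ from a compact interval to $\mathbb R^m$ such that no $\gamma_j'$ vanishes in the interior and both signs occur among the $\gamma_j'$. Additional constant objectives only multiply the hypervolume by a constant and are left out. The endpoints of the curve are its *extremes*.

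A reference point is *meaningful* if some point of the front is strictly better in every objective. Otherwise all sets have hypervolume zero. For meaningful $r$, the set $I=\{t:\gamma(t)\le r\}$ is an interval $[t_-,t_+]$ with $t_-<t_+$. On $I$ we define

$$u(t)=\prod_{j:\ \gamma_j\text{ decreasing}}\bigl(r_j-\gamma_j(t)\bigr),\qquad w(t)=\prod_{j:\ \gamma_j\text{ increasing}}\bigl(r_j-\gamma_j(t)\bigr).$$

Let $J$ be the set of $t\in I$ at which $u$, $w$, $u'$ and $-w'$ are all positive. It contains the interior of $I$. We identify points of the front with their parameters and write $x_+=\max\{x,0\}$ in exponents and coefficients. Optimal μ-distributions exist by compactness.

## 3 Problem Statement

The box between $\gamma(t)$ and $r$ is a product $U(t)\times W(t)$, where $U(t)$ grows with $t$ and has volume $u(t)$, while $W(t)$ shrinks and has volume $w(t)$. For $t_1\le\dots\le t_\mu$ in $I$, the union of these boxes splits into the disjoint sets $(U(t_i)\setminus U(t_{i-1}))\times W(t_i)$, with $U(t_0)=\emptyset$. We therefore have to maximize

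$$H(t_1,\dots,t_\mu)=\sum_{i=1}^{\mu}(u_i-u_{i-1})\,w_i, \tag{1}$$

where $u_i=u(t_i)$, $w_i=w(t_i)$ and $u_0=w_{\mu+1}=0$. The partial derivatives are

$$\partial_iH=u'(t_i)(w_i-w_{i+1})+w'(t_i)(u_i-u_{i-1}).$$

We call a configuration $t_1<\dots<t_\mu$ in $I$ *stationary* if $u_1>0$, $w_\mu>0$, and

$$\partial_iH\ge0\ \text{ whenever }t_i>t_-,\qquad \partial_iH\le0\ \text{ whenever }t_i<t_+ .$$

**Lemma 1.** *If μ points of the front cannot be improved by replacing one of them, they form a stationary configuration. In particular, optimal μ-distributions are stationary.*

*Proof.* By (1), adding a new interior point of $I$ strictly increases the hypervolume. Hence none of the μ points is redundant. So they are distinct, lie in $I$, and satisfy $u_1,w_\mu>0$. The sign conditions follow by moving one point. □

For $t\in J$ and $h>0$ with $t-h\in I$, respectively $t+h\in I$, put

$$\begin{aligned}A(t,h)&=\frac{u(t)-u(t-h)}{u'(t)}=\int_0^h\frac{u'(t-\sigma)}{u'(t)}\,d\sigma,\\ B(t,h)&=\frac{w(t)-w(t+h)}{|w'(t)|}=\int_0^h\frac{w'(t+\sigma)}{w'(t)}\,d\sigma .\end{aligned} \tag{2}$$

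For a configuration, write $A_i=A(t_i,t_i-t_{i-1})$ and $B_i=B(t_i,t_{i+1}-t_i)$, except that $A_1=u_1/u'(t_1)$ and $B_\mu=w_\mu/|w'(t_\mu)|$. At points $t_i\in J$, stationarity means

$$A_i\le B_i\ \text{ if }t_i>t_-,\qquad A_i\ge B_i\ \text{ if }t_i<t_+ . \tag{3}$$

## 4 Overview of Earlier and New Results

For two objectives, the equations $A_i=B_i$ are the necessary condition of Auger et al. [1]. They solved the linear case for near and for distant reference points, and Brockhoff [5] completed it. Beume et al. [4] showed that exchanging one point at a time suffices to reach the optimum on such fronts. Friedrich et al. [8] obtained exact results for linear fronts and for the fronts $c/x$ under maximization, and treated $x^p+y^p=1$ numerically.

The study of three objectives began with [2]. Shukla et al. [11] considered monotone curves in higher dimensions, gave sufficient conditions for the extremes to be included, and showed that the points on a line need not be equally spaced. Shang et al. [10] found exact optima on certain unions of segments, each with one constant objective, by reducing them to [5]. We know of no earlier result that makes the first-order conditions sufficient, or proves uniqueness, for general segments or for the curved fronts considered here.

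Our results are summarized below. All meaningful reference points are allowed in the first four rows.

| Front | Objectives | μ | Result |
|---|---|---|---|
| Conditions (L) and (R) of Sec. 5 | any | any | Unique, given by a recurrence (Theorem 1) |
| Line segment | any | any | Unique, given by a recurrence (Theorem 2) |
| $x^p+y^q=1$ | 2 | $\ge2$ | At most four candidates; always unique iff $p,q\le1$ (Theorem 3) |
| $C^3$, all $\gamma_j'$ nowhere zero | any | $\ge\mu_0(\gamma)$ | Unique (Theorem 4) |
| One convex front, $C^{2,\theta}$ for all $\theta<1$ | 2 | infinitely many | Not unique for some reference point (Theorem 5) |

Two ideas come from other fields. Log-concavity is a classical criterion for the uniqueness of locally optimal scalar quantizers [7, 9, 12], and solving the optimality equations successively from one end is also standard there. For splines with free knots, Barrow et al. [3] proved uniqueness both under log-concavity and for sufficiently many knots; see also [6]. We use no theorem from these works. In our setting, the parameter of the curve has to be chosen to suit $u$ and $w$ simultaneously, the constraints at the extremes can be active, and $\mu_0$ has to remain bounded near reference points at which $u'$ or $w'$ degenerates.

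## 5 If the Front Is Log-Concave

Consider the following conditions on the interior of $I$. It is enough that they hold together in one parametrization.

- **(L)** $\log u'$ and $\log|w'|$ are concave.
- **(R)** $u/u'$ is strictly increasing and $w/|w'|$ is strictly decreasing.

Both extend to $J$ by continuity.

**Lemma 2.** *Assume (L). Let $s\le t$ be in $J$ and let $0<h\le h'$. Then, whenever the terms are defined,*

$$A(s,h)\le A(t,h')\qquad\text{and}\qquad B(t,h)\le B(s,h').$$

*Both inequalities are strict if $h<h'$.*

*Proof.* The integrands in (2) are positive. By (L), the first is nondecreasing in $t$ and the second is nonincreasing in $t$. □

For $\lambda>0$, start from

$$s_1=\inf\{t\in(t_-,t_+):u(t)\ge\lambda u'(t)\},\qquad\lambda_1=\lambda, \tag{4}$$

with $s_1=t_+$ if the set is empty. For $1\le i<\mu$, continue by

$$s_{i+1}=w^{-1}\bigl(w(s_i)+\lambda_iw'(s_i)\bigr),\qquad \lambda_{i+1}=\frac{u(s_{i+1})-u(s_i)}{u'(s_{i+1})}. \tag{5}$$

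We call λ *admissible* if this defines points $s_1,\dots,s_\mu\in J$ and $\lambda_\mu\le w(s_\mu)/|w'(s_\mu)|$.

**Theorem 1.** *Let $\mu\ge1$, let $r$ be meaningful, and assume (L) and (R). Then there is a largest admissible value $\lambda^*$. The points it generates form the only stationary configuration, and hence the unique optimal μ-distribution. Every positive $\lambda<\lambda^*$ with $s_1\in J$ is admissible as well.*

*Proof.* Let $t_1<\dots<t_\mu$ be any stationary configuration. We first check that it lies in $J$. If $t_1=t_-$, then $u(t_-)>0$. By (R), $u/u'$ is bounded near $t_-$, so $u'(t_-)>0$. Then $\partial_1H\le0$ forces $w'(t_-)<0$. The case $t_\mu=t_+$ is symmetric.

Put $\lambda^*=B_1$. By (3) and (R), formula (4) with $\lambda=\lambda^*$ returns $t_1$. By (3), the recurrence (5) then returns $t_2,\dots,t_\mu$. The accompanying values satisfy $\lambda_i^*=B_i$ for $i<\mu$. Also $\lambda_\mu^*\le B_\mu$, with equality if $\mu=1$ or $t_\mu<t_+$. Thus $\lambda^*$ is admissible.

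Suppose that some $\lambda>\lambda^*$ is admissible. We show by induction that $s_i\ge t_i$ and $\lambda_i>\lambda_i^*$. This is clear for $i=1$. If it holds for some $i<\mu$, then

$$B(s_i,s_{i+1}-s_i)=\lambda_i>\lambda_i^*=B(t_i,t_{i+1}-t_i),$$

and Lemma 2 forces $s_{i+1}-s_i>t_{i+1}-t_i$. Hence $s_{i+1}>t_{i+1}$, and the inequality for $A$ in Lemma 2 gives $\lambda_{i+1}>\lambda_{i+1}^*$. In particular, $\mu=1$ or $t_\mu<t_+$. Using (R), we obtain

$$\lambda_\mu>\lambda_\mu^*=\frac{w(t_\mu)}{|w'(t_\mu)|}\ge\frac{w(s_\mu)}{|w'(s_\mu)|},$$

contrary to admissibility. So every stationary configuration is generated by the largest admissible value. There is therefore at most one, and by Lemma 1 it exists and is optimal.

Finally, let $\lambda<\lambda^*$ with $s_1\in J$. Suppose that $s_i\in J$, $s_i\le t_i$ and $0<\lambda_i<\lambda_i^*$ for some $i<\mu$. Lemma 2 gives $B(s_i,t_{i+1}-t_i)\ge\lambda_i^*>\lambda_i$. Thus $s_{i+1}$ exists and $0<s_{i+1}-s_i<t_{i+1}-t_i$. It lies between $s_i$ and $t_{i+1}$, hence in $J$, and $0<\lambda_{i+1}<\lambda_{i+1}^*$ by Lemma 2. At the last index, $\lambda_\mu<\lambda_\mu^*\le B_\mu\le w(s_\mu)/|w'(s_\mu)|$. □

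It follows that $\lambda\le\lambda^*$ exactly if λ is admissible or $s_1=t_-\notin J$. Bisection on λ therefore converges to the global optimum, with one pass through (4) and (5) per step.

## 6 If the Front Is a Line Segment

**Theorem 2.** *Let the front be a line segment in $\mathbb R^m$, $m\ge2$, parametrized affinely. For every $\mu\ge1$ and every meaningful reference point, there is exactly one stationary configuration. It is the unique optimal μ-distribution and is given by (4) and (5) with the largest admissible λ.*

*Proof.* The function $u$ is a nonconstant polynomial whose roots $\alpha_j$ are real and at most $t_-$. Hence $u'/u=\sum_j1/(t-\alpha_j)$ is strictly decreasing. By Rolle's theorem, the roots $\alpha_j'$ of $u'$ are also real and at most $t_-$. So $\log u'=\text{const}+\sum_j\log(t-\alpha_j')$ is concave. The same argument applies to $w$, whose roots are at least $t_+$. Thus (L) and (R) hold. □

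For $m=2$, normalize the front to $\gamma(t)=(t,1-t)$ on $[0,1]$ and let $\mu\ge2$. Then (5) reads $s_{i+1}=s_i+\lambda$, and admissibility means $s_\mu\le1$ and $s_\mu+\lambda\le r_1$. We obtain

$$t_i=\max\{0,\,1-r_2+\lambda^*\}+(i-1)\lambda^*,\qquad \lambda^*=\min\Bigl\{\frac1{\mu-1},\frac{r_1}{\mu},\frac{r_2}{\mu},\frac{r_1+r_2-1}{\mu+1}\Bigr\}.$$

This is [5, Theorem 3] in different notation.

The tight bound of [5] for including both extremes also generalizes. We give it for the following segments. Up to scaling, translating and reordering the objectives, they include every segment with three nonconstant objectives.

**Corollary 1.** *Let $\gamma(t)=(t,1-t,\dots,1-t)\in\mathbb R^{k+1}$ on $[0,1]$, let $r=(1+\rho,\dots,1+\rho)$ with $\rho\ge0$, and let $\mu\ge2$. Define*

$$\kappa_0=0,\qquad\kappa_1=1,\qquad\kappa_{i+1}=\kappa_i+\frac{\kappa_i^k-\kappa_{i-1}^k}{k\,\kappa_i^{k-1}} .$$

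*The optimal μ-distribution contains both extremes if and only if $\rho\ge1/(\kappa_\mu-1)$. For smaller ρ, it is*

$$t_i=\omega\kappa_i-\rho,\qquad\text{where}\quad\omega=\min\Bigl\{\frac{1+\rho}{\kappa_\mu},\frac{1+2\rho}{\kappa_{\mu+1}}\Bigr\}.$$

*Proof.* Here $u=(t+\rho)^k$ and $w=1+\rho-t$, so $s_{i+1}=s_i+\lambda_i$. For $\lambda>\rho/k$, homogeneity gives $s_i=k\lambda\kappa_i-\rho$ as long as these values stay in $[0,1]$. Such a λ is admissible exactly if $k\lambda\le\omega$.

By convexity of $t^k$, the increments of $(\kappa_i)$ do not increase, so $\kappa_{\mu+1}-2\le\kappa_\mu-1$. Hence $\omega>\rho$ is equivalent to $\rho(\kappa_\mu-1)<1$. In that case $\lambda^*=\omega/k$ and $t_1>0$.

Otherwise $\lambda^*\le\rho/k$ and $t_1=0$. Convexity of $u$ gives $\lambda_\mu^*\le\dots\le\lambda_1^*\le\rho$. If $t_\mu<1$, then (3) would give $\lambda_\mu^*=w(t_\mu)>\rho$. Thus $t_\mu=1$. □

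For two objectives, $\kappa_i=i$ and the bound is $1/(\mu-1)$. For three objectives, it is $2$ for $\mu=2$ and $12/11$ for $\mu=3$, so the bi-objective bound no longer suffices.

## 7 If the Front Is of the Form $x^p+y^q=1$

Let $p,q>0$ and $x,y\ge0$. Up to scaling, this family contains the fronts of ZDT1 ($p=\frac12$, $q=1$), ZDT2 ($p=2$, $q=1$), and the bi-objective DTLZ1 ($p=q=1$) and DTLZ2 ($p=q=2$).

We call the left extreme $(0,1)$ *critical* if $p>1$ and $r_2>1$. The right extreme $(1,0)$ is critical if $q>1$ and $r_1>1$.

**Theorem 3.** *Consider the front $x^p+y^q=1$ and let $\mu\ge2$.*

*(a) If $r$ is meaningful and no extreme is critical, the optimal μ-distribution is unique and is given by Theorem 1 in the parametrization (6) below.*

*(b) If $r$ is meaningful and $\nu\in\{1,2\}$ extremes are critical, the optimal μ-distributions are the best among at most $2^\nu$ candidates. Apart from trivial cases, each candidate is given by Theorem 1.*

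*(c) If $p>1$, then for every $r_1>0$ there is an $r_2>1$ with at least two optimal μ-distributions. The symmetric statement holds if $q>1$.*

*In particular, the optimum is unique for all meaningful reference points if and only if $p\le1$ and $q\le1$.*

*Proof.* Put $P=1/p$, $Q=1/q$, $x=z^P$ and $y=(1-z)^Q$ for $z\in[0,1]$. We use the parameter

$$t=\int_0^z\zeta^{-(1-P)_+}(1-\zeta)^{-(1-Q)_+}\,d\zeta, \tag{6}$$

which ranges over a compact interval. For $u=r_2-y$ and $w=r_1-x$ we get

$$u'=Q\,z^{(1-P)_+}(1-z)^{(Q-1)_+},\qquad |w'|=P\,z^{(P-1)_+}(1-z)^{(1-Q)_+}.$$

The derivative of $\log z$ with respect to $t$ is $z^{(1-P)_+-1}(1-z)^{(1-Q)_+}$, which decreases. So $\log z$ is concave in $t$, and by symmetry so is $\log(1-z)$. All exponents in $u'$ and $|w'|$ are nonnegative, so (L) holds for all $p$, $q$ and $r$.

(a) If $p\le1$, then $u'$ is nonincreasing, so $u/u'$ increases strictly. If $r_2\le1$, then $u(t_-)=0$, and $u(t)/u'(t)=A(t,t-t_-)$ increases strictly by Lemma 2. The same reasoning applies to $w$, which proves (R).

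(b) Let the left extreme be critical, so that $P<1$ and $c=r_2-1>0$. Write $u=c+Y$ with $Y=1-(1-z)^Q$. With subscripts $z$ denoting derivatives, put

$$G=\frac{zY_z}{c+Y},\qquad K=\frac{(Q-1)_+\,z}{1-z},\qquad E=G+K .$$

Then

$$z\,\frac{d}{dz}\log\frac u{u'}=E-(1-P).$$

Since $zY_{zz}/Y_z\ge-K$ and $K_z\ge0$, we have

$$zE_z\ge zG_z=G\Bigl(1+\frac{zY_{zz}}{Y_z}-G\Bigr)\ge G(1-E).$$

So $E_z>0$ wherever $E<1$. Once $E$ has reached $1-P$, it therefore stays strictly above that value. Let $z^*$ be the first point with $E\ge1-P$, or $z^*=1$ if there is none. Then $u/u'$ increases strictly for $z>z^*$. Moreover, $z^*>0$ because $E\to0$ as $z\to0$, and $z^*$ is nondecreasing in $c$ because $E$ decreases in $c$.

We claim that the first point of every optimal μ-distribution satisfies

$$z_1=0\quad\text{or}\quad z_1\ge z^*. \tag{7}$$

Let $z_1>0$, put $d=x_2-x_1$, and evaluate all functions at $z=z_1$. The first point contributes the area $d(c+Y)$. The left extreme would contribute $(d+x_1)c$ in its place, so $dY\ge x_1c$. Stationarity gives $dY_z=(c+Y)Px_1/z$, that is, $d=Px_1/G$. Together, these yield $cG\le PY$. Hence $zY_z=G(c+Y)\le(G+P)Y$, and

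$$E\ge\frac{zY_z}{Y}+K-P .$$

If $Q\le1$, then $Y$ is convex and $zY_z/Y\ge1$. If $Q>1$, then $Y\le Qz$, and so

$$\frac{zY_z}{Y}\ge(1-z)^{Q-1}\ge1+(Q-1)\log(1-z)\ge1-K .$$

In both cases $E\ge1-P$, which proves (7).

There are thus two options at a critical left extreme:

1. Include the extreme. It covers the whole strip $[0,r_1]\times[1,r_2]$, and the remaining points maximize the hypervolume with $r_2$ replaced by $1$.
2. Restrict the front to $z\ge z^*$.

Under either option, $u/u'$ increases strictly in the remaining problem. A critical right extreme gives the two symmetric options. Every optimal μ-distribution is feasible, and hence optimal, for one of the resulting $2^\nu$ problems. Such a problem is trivial if no free points remain or if its interval $I$ has at most one element. Otherwise it satisfies (L) and (R), and Theorem 1 gives its only solution.

(c) Fix $r_1>0$. For $c=r_2-1\ge0$, the interval $I$ does not depend on $c$, and the hypervolume is $H_c=H_0+c(r_1-x_1)$. Limits of optimal configurations for converging values of $c$ are optimal.

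Let $S_0$ be the set of $c>0$ for which some optimum has $z_1=0$, and let $S_1$ be the set of $c>0$ for which some optimum has $z_1>0$. These sets cover $(0,\infty)$ and are closed in it. For $S_1$, closedness uses (7) and the fact that $z^*$ is positive and nondecreasing in $c$.

At $c=0$, the left extreme contributes nothing and belongs to no optimum. Hence $S_1$ contains all small $c>0$. Comparison with a set containing the left extreme shows that every optimum satisfies $cx_1\le H_0\le r_1$. By (7), $S_0$ therefore contains all large $c$. Since $(0,\infty)$ is connected, $S_0$ and $S_1$ intersect. □

Uniqueness thus holds on ZDT1 for every meaningful reference point, whereas on ZDT2 and the bi-objective DTLZ2 it fails at some reference point for each $\mu\ge2$. The linear front of [5] lies on the boundary between the two behaviors.

## 8 General Result for Smooth Curves and Large μ

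For large populations, smoothness can replace log-concavity.

**Theorem 4.** *Let γ be a monotone curve of class $C^3$ in $\mathbb R^m$ such that no $\gamma_j'$ vanishes anywhere, including at the extremes. There is a $\mu_0$, depending only on γ, with the following property. For every $\mu\ge\mu_0$ and every meaningful reference point, there is exactly one stationary configuration, and it is the unique optimal μ-distribution.*

The proof constructs a parameter in which $\log u'$ and $\log|w'|$ are each concave near the ends and their *sum* is concave in between. The sum is enough there because neighboring gaps become almost equal.

*Proof.* Suppose that there are meaningful reference points $r^{(n)}$ and sizes $\mu_n\to\infty$, each with two different stationary configurations. We suppress $n$ and pass to subsequences freely. The constants $C$ and those in $O(\cdot)$ do not depend on $n$. Every statement about $u$ and the left end has a mirror image for $w$ and the right end.

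*Step 1: Normalization.* Rescale $I$ affinely to $[0,1]$. Up to a constant factor, which does not affect stationarity,

$$u=\prod_{j=1}^k\varphi_j,\qquad\varphi_j=c_j+\psi_j,\qquad c_j\ge0,\quad\psi_j(0)=0,\quad\psi_j'(0)=1,$$

where $1\le k\le m-1$ and $1/C\le\psi_j'\le C$. We may assume that the endpoints of the original intervals $I$ converge. Then each $\psi_j$ converges in $C^3[0,1]$, also if the intervals shrink to a point. We may further assume that each $c_j$ converges in $[0,\infty]$.

The quotient $u'/u'(\frac12)$ is a convex combination of the functions

$$\frac{\varphi_j'}{\varphi_j'(\frac12)}\prod_{l\ne j}\frac{\varphi_l}{\varphi_l(\frac12)} .$$

Along a subsequence it therefore converges in $C^2[0,1]$, and its limit is positive on $(0,1]$. Put

$$a=\log\frac{u'}{u'(\frac12)},\qquad b=\log\frac{w'}{w'(\frac12)} .$$

These functions converge in $C^2$ on compact subsets of $(0,1]$ and $[0,1)$, respectively. Their limits $a_\infty$ and $b_\infty$ are bounded above. With $c=\min_jc_j$, the product rule gives

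$$-C\le a'\le\frac Ct,\qquad-\frac C{1-t}\le b'\le C,\qquad\frac u{u'}\ge\frac{c+t}C . \tag{8}$$

*Step 2: The gaps tend to zero.* Let $h_i=t_{i+1}-t_i$ be the gaps of a stationary configuration. By (2) and (8), both $A(t,h)$ and $B(t,h)$ lie between $2^{-C-1}h$ and $he^{Ch}$. For the lower bound, integrate over $\sigma\le h/2$ only. Since $A_i=B_i$ for $1<i<\mu$, neighboring gaps differ by at most a constant factor.

Suppose that $h_j\ge\eta$ for a fixed $\eta>0$. For $j+2\le i<\mu$ we have $t_{i-1}\ge\eta$, and so

$$h_{i-1}e^{-Ch_{i-1}/\eta}\le A_i=B_i\le h_ie^{Ch_i}.$$

The gaps sum to at most one, so multiplying these inequalities gives $h_i\ge h_{j+1}e^{-2C/\eta}$. Hence all gaps after $h_j$ are bounded below by a positive constant depending on η. By symmetry, so are those before $h_j$. This bounds μ. Therefore $\max_ih_i\to0$.

If $t_1>0$, then $A_1=B_1\le Ch_1$. By (8), $c+t_1\to0$ along those $n$ for which $t_1>0$.

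*Step 3: Estimates near the ends.* Put $\xi=c$ if at least one of the two configurations has a positive first point, and $\xi=0$ otherwise. Define $\xi'$ likewise at the right end. By Step 2, $\xi,\xi'\to0$.

Let $X=t+\xi>0$ and $\Pi(t)=\prod_j(c_j+t)$. We have $\varphi_j=(c_j+t)(1+O(X))$ and $\varphi_j'=1+O(X)$, and $\varphi_j''$ and $\varphi_j'''$ are bounded. Since $c_j+t\ge X$, every nonempty index set $S$ satisfies $\prod_{j\notin S}(c_j+t)\le X^{1-|S|}\Pi'$. The product rule therefore gives

$$X^lu^{(l+1)}=X^l\Pi^{(l+1)}+O(X)\,\Pi'\qquad(l=0,1,2).$$

The $k-1$ roots $\alpha_j'$ of $\Pi'$ are real and at most $-c$. With $y_j=X/(t-\alpha_j')\in(0,1]$, we obtain for small $X$

$$Xa'=\sum_jy_j+O(X),\qquad X^2a''=-\sum_jy_j^2+O(X). \tag{9}$$

If $\xi=c$, then one of the numbers $z_j=X/(c_j+t)\in(0,1]$ equals one. In that case, the Cauchy–Schwarz inequality gives

$$X\Bigl(\frac{u'}u-a'\Bigr)=X\Bigl(\frac{\Pi'}{\Pi}-\frac{\Pi''}{\Pi'}\Bigr)+O(X)=\frac{\sum_jz_j^2}{\sum_jz_j}+O(X)\ge\frac1k+O(X). \tag{10}$$

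Now change the parameter affinely so that $[-\xi,1+\xi']$ becomes $[0,1]$. This change tends to the identity, so the convergence on compact subsets of $(0,1)$ and the conclusions of Step 2 persist. The estimates (9) and (10) now hold on $I\subseteq[0,1]$ with $X=t$.

*Step 4: A new parameter.* Write $D_aV=(V'+a'V)'$ and let $\varepsilon=1/m$. For $V=t^\varepsilon$, estimate (9) and the inequality $\varepsilon y-y^2\le\varepsilon^2/4$ give

$$t^{2-\varepsilon}D_aV=\varepsilon(\varepsilon-1)+\sum_j(\varepsilon y_j-y_j^2)+O(t)\le-\frac\varepsilon2+O(t).$$

The same upper bound holds for $t^{2-\varepsilon}D_bV$, because $b'$ and $b''$ are bounded near $0$. Both bounds pass to $a_\infty$ and $b_\infty$.

We next construct a positive $V\in C^2(0,1)$, independent of $n$, that equals $t^\varepsilon$ near $0$, equals $(1-t)^\varepsilon$ near $1$, and satisfies

$$D_{a_\infty}V+D_{b_\infty}V<0\quad\text{on }(0,1). \tag{11}$$

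Let $\ell(t)=\int_0^te^{(a_\infty+b_\infty)/2}$ and regard $\widetilde V=V\ell'$ as a function of $\ell$. Its first derivative is $V'+\frac12(a_\infty'+b_\infty')V$, so (11) says that its second derivative is negative. The two prescribed end pieces of $\widetilde V$ have this property. They are positive and tend to zero at the ends, since $\ell'$ is bounded. Close to the ends, their slopes are therefore positive on the left and negative on the right. Cut them off at points of equal height. The chord between the cuts has slope zero, strictly between the two end slopes, so the pieces can be joined to a $C^2$ function with negative second derivative. This defines $V$.

Take $\tau=\int_0^t1/V$ as the new parameter. It is a homeomorphism of $[0,1]$ onto a compact interval, so the gaps still tend to zero. The functions $\tilde a=\log(du/d\tau)$ and $\tilde b=\log|dw/d\tau|$ have second derivatives $VD_aV$ and $VD_bV$ with respect to τ. For a small fixed $\eta>0$ and all large $n$, we thus have the following on $I$.

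1. In the *end zones* $0<t\le\eta$ and $1-\eta\le t<1$, both $\tilde a''$ and $\tilde b''$ are negative.
2. In the *middle zone* $\eta/2\le t\le1-\eta/2$, the functions $\tilde a$ and $\tilde b$ converge in $C^2$ up to additive constants, and $\tilde a''+\tilde b''\le-1/C$.
3. If $\xi=c$, then $u/(du/d\tau)$ has a positive derivative in the left end zone. This follows from (10) and $\varepsilon<1/k$.

*Step 5: Comparison.* From now on, positions, derivatives, $A$ and $B$ refer to τ. At points with $0<t<1$, the change of parameter does not affect (3). Name the two configurations $(s_i)$ and $(t_i)$ so that $\max_i(t_i-s_i)>0$, and let $i$ attain this maximum. Whenever the neighbors exist,

$$h:=s_i-s_{i-1}\le t_i-t_{i-1},\qquad h':=t_{i+1}-t_i\le s_{i+1}-s_i .$$

On $[s_i,t_i]$ define

$$\Phi(\tau)=A(\tau,h)-B(\tau,h'),$$

where the first term is replaced by $u/u'$ if $i=1$, and the second by $w/|w'|$ if $i=\mu$. All arguments lie in $I$. Since $A$ and $B$ increase in their second argument, (3) gives

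$$\Phi(s_i)\ge0\ge\Phi(t_i). \tag{12}$$

We show that $\Phi'>0$ at every zero of Φ, which contradicts (12).

Let $1<i<\mu$. Differentiating (2) gives

$$\begin{aligned}\Phi'(\tau)={}&\int_0^h\bigl(\tilde a'(\tau-\sigma)-\tilde a'(\tau)\bigr)\frac{u'(\tau-\sigma)}{u'(\tau)}\,d\sigma\\&+\int_0^{h'}\bigl(\tilde b'(\tau)-\tilde b'(\tau+\sigma)\bigr)\frac{w'(\tau+\sigma)}{w'(\tau)}\,d\sigma .\end{aligned}$$

For large $n$, the window $(\tau-h,\tau+h')$ lies within a single zone. In an end zone, both integrals are positive by property 1. In the middle zone, property 2 gives, uniformly as $n\to\infty$,

$$\Phi=(1+o(1))h-(1+o(1))h',\qquad\Phi'=-\bigl(\tilde a''+o(1)\bigr)\frac{h^2}2-\bigl(\tilde b''+o(1)\bigr)\frac{h'^2}2 .$$

At a zero of Φ we have $h'/h=1+o(1)$, and hence $\Phi'=-(\tilde a''+\tilde b''+o(1))h^2/2>0$.

Let $i=1$. Then $t_1>s_1\ge t_-$, so $\xi=c$. By Step 2, $[s_1,t_2]$ lies in the left end zone for large $n$. It avoids the point $0$, because $u(s_1)>0$ and $0$ belongs to $I$ only if $c=0$. Property 3 and the sign of the second integral now give $\Phi'>0$. The case $i=\mu$ is symmetric. □

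The order of smoothness in Theorem 4 cannot be lowered on the Hölder scale, even for convex fronts.

**Theorem 5.** *There is a strictly convex bi-objective front, with nowhere vanishing $\gamma_1'$ and $\gamma_2'$ and of class $C^{2,\theta}$ for every $\theta<1$, such that for infinitely many μ some meaningful reference point has at least two optimal μ-distributions.*

*Proof.* We perturb a hyperbola:

$$\gamma(t)=(1-g(t))\,(e^t,e^{-t}),\qquad t\in[0,1].$$

Let $[a_n,a_n+\ell_n]$ be the middle third of $[2^{-n},2^{1-n}]$. Put $N_n=2^{n^2}$, $h_n=\ell_n/N_n$ and $\varepsilon_n=16h_n/N_n^2$. Choose a smooth $\chi\ge0$ that is supported in $(1,2)$ and equals one on $[\frac43,\frac53]$, and let

$$g(t)=\sum_{n\ge n_0}\varepsilon_n\,\chi(2^nt)\,\sin^2\frac{\pi(t-a_n)}{h_n}.$$

The $n$th term has $C^{2,\theta}$ norm $O(\varepsilon_nh_n^{-2-\theta})=O(\ell_n^{-1-\theta}N_n^{\theta-1})$, which is summable for every $\theta<1$. For large $n_0$, the curve is $C^2$-close to the hyperbola and so has the stated properties.

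Fix $n\ge n_0$ and drop the index. After shifting the parameter and scaling the objectives, $g(t)=\varepsilon\sin^2(\pi t/h)$ on $[0,Nh]$. Take $r=(e^{Nh},1)$, so that $I=[0,Nh]$, and take $\mu=N-1$.

Suppose that the optimum is unique. The map $(x,y)\mapsto(e^{Nh}y,e^{-Nh}x)$ preserves area, dominance and $r$, and it sends $\gamma(t)$ to $\gamma(Nh-t)$. The optimum is thus symmetric. Since μ is odd, it contains the midpoint of $I$ and has $N/2-1$ points on either side. Its hypervolume is the box of the midpoint plus the hypervolumes of two independent problems of the same form, with $N/2$ in place of $N$. These must again have unique optima. As $N$ is a power of two, induction shows that the optimum is the grid $t_i=ih$, on which $g$ vanishes.

We now find a better set. On the unperturbed hyperbola, points $0=t_0<t_1<\dots<t_N=Nh$ with gaps $d_i=t_{i+1}-t_i$ have hypervolume

$$\sum_{i=1}^{N-1}(e^{t_{i+1}}-e^{t_i})(1-e^{-t_i})=e^{Nh}-1-\sum_{i=0}^{N-1}(e^{d_i}-1).$$

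Choose $t_i=ih+\frac hN\min\{i,N-i\}$. Half of the gaps equal $h+h/N$ and the other half equal $h-h/N$. Compared with the grid, the sum above drops by

$$Ne^h\bigl(\cosh(h/N)-1\bigr)\le\frac{2h^2}N .$$

On the perturbed front, $\gamma(t_i)$ dominates the whole strip $[e^{t_i},e^{t_{i+1}}]\times[(1-g(t_i))e^{-t_i},1]$. This adds at least

$$\sum_{i=1}^{N-1}(e^{d_i}-1)\,g(t_i)\ge\frac{h\varepsilon}2\sum_{i=1}^{N-1}\sin^2\frac{\pi i}N=\frac{h\varepsilon N}4=\frac{4h^2}N .$$

So the grid is not optimal, and the optimum cannot be unique. □

## 9 Conclusions

Brockhoff's characterization extends, for all μ and all meaningful reference points, to line segments in any number of objectives. Equal spacing is replaced by the recurrence (4)–(5), and his explicit minimum by the largest admissible value of one scalar. This value is in general found by bisection rather than in closed form. The same recurrence yields the global optima on the fronts $x^p+y^q=1$ after comparing at most four candidates, so reference values for these benchmark fronts need not rest on local search.

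Under the assumptions of Theorems 1, 2, 3(a) or 4, there is only one stationary configuration. By Lemma 1, a population on such a front that cannot be improved by exchanging a single point is then globally optimal. Theorems 3(c) and 5 show that uniqueness itself can fail outside these assumptions.

Our proof of Theorem 4 gives no explicit value of $\mu_0$. Finding one remains open, and fronts of dimension two or more, where (1) no longer applies, are not covered here.
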